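# A SHORT ANALYSIS OF INFEASIBLE-INTERIOR-POINT POTENTIAL-REDUCTION ALGORITHMS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity theorems of Mizuno, Kojima, and Todd for their three infeasible-start potential-reduction algorithms. Started at $\gamma_0\rho(e,0,e)$ and run with step sizes in $(0,1]$, these algorithms either find an approximate solution of a linear program or show that it has no optimal primal-dual pair with $\|(x^*,z^*)\|_\infty\le\rho$. Our proof compares the endpoint of the full Newton step with an optimal solution. This bounds the Newton direction through one scalar quadratic inequality, without projection matrices, shifted Newton systems, or a bound on the norm of the iterates. The original iteration bounds follow for all of the original parameter values. The decrease guaranteed for a Newton step is proportional to $\gamma_0^2$ instead of $\gamma_0^4$.

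**Key words.** Linear Programming, Infeasible-Interior-Point Algorithm, Potential Function, Newton Direction, Complexity.

**AMS subject classifications.** 90C05, 90C51, 65K05

## 1. Introduction.

An infeasible-interior-point algorithm keeps its iterates positive and reduces the violation of the equality constraints as it goes. Kojima, Megiddo, and Mizuno [3] proved global convergence of such a method, and Zhang [13] and Mizuno [5] obtained polynomial bounds for path-following versions. Mizuno, Kojima, and Todd [6] did the same for methods driven by the potential function of Tanabe [9] and Todd and Ye [10]. Later work includes the general estimates of Kojima [2], a method of Tütüncü [11] with a different potential function, and the inexact method of Schork and Gondzio [8], whose analysis reuses Lemmas 2–4 of [6].

The main difficulty is to bound the Newton direction when $\Delta x$ and $\Delta z$ are not orthogonal. The proof in [6] bounds the $\ell_1$-norm of the iterate, shifts the direction to make the Newton system homogeneous, solves the shifted system by projections, and estimates the resulting terms. The textbook treatment of path-following methods [12, Chapter 6] avoids the projections, but keeps the $\ell_1$-bound, the shift, and the term-by-term estimates.

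In this paper we do not solve or decompose the Newton system. The endpoint of the full Newton step satisfies the equality constraints, so it can be compared directly with an optimal solution. The comparison gives a lower bound on $\Delta x^T\Delta z$ that is *linear* in the length of the direction. The complementarity equation gives an upper bound with a negative *quadratic* term. Together they bound the length.

Let $A$ be an $m\times n$ matrix of rank $m$, and consider

$$
\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.
$$

A point $(x,y,z)$ is *interior* if $x,z>0$. Its *gap* is $g:=x^Tz$ and its *residual* is $r:=(Ax-b,\ A^Ty+z-c)$. Given $\rho>0$, a *$\rho$-solution* is a point $(x^*,y^*,z^*)$ that is optimal for (P) and (D) and has $\|(x^*,z^*)\|_\infty\le\rho$. Such a point has zero residual and satisfies $x_i^*z_i^*=0$ for all $i$. Since the null space of $A$ is orthogonal to the range of $A^T$,

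$$
(x-x')^T(z-z')=0\quad\text{if }(x,y,z)\text{ and }(x',y',z')\text{ have the same residual.}\tag{1}
$$

For $\nu\ge0$ and $\sigma>0$, put $N:=n+\nu$. The potential functions of [6] are

$$
\phi:=N\ln g-\sum_{i=1}^n\ln(x_iz_i)-n\ln n,\qquad
\psi:=\phi-\ln\Big(1-\frac{\sigma\|r\|}{g}\Big),
$$

where $\|\cdot\|$ is the Euclidean norm and $\psi:=+\infty$ if $g\le\sigma\|r\|$. The arithmetic-geometric mean inequality gives $\psi\ge\phi\ge\nu\ln g$.

Section 2 states the main theorem, which contains Theorem 1 of [6], and Section 3 proves it. Sections 4 and 5 derive Theorems 6 and 9 of [6] from the same lemmas. Section 6 compares the proofs and treats monotone linear complementarity problems. The algorithms are all due to [6], but no result of that paper is assumed.

## 2. The constrained algorithm.

At an interior point $(x,y,z)$, let $\mu:=g/N$. The Newton direction is the unique solution of

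$$
(A\Delta x,\ A^T\Delta y+\Delta z)=-r,\qquad z_i\Delta x_i+x_i\Delta z_i=\mu-x_iz_i\quad(i=1,\dots,n).\tag{2}
$$

We write $g(\alpha)$, $r(\alpha)$, $\phi(\alpha)$, and $\psi(\alpha)$ for the values at $(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$. Thus $r(\alpha)=(1-\alpha)r$. A *step size* is a number $\alpha\in(0,1]$ for which this point is interior. The restriction to $(0,1]$ is implicit in [6], where the proof of Lemma 4 needs the residual to be a fraction in $[0,1]$ of the initial one.

Fix $\gamma_0\in(0,1]$ and $\epsilon,\delta>0$, and let $e:=(1,\dots,1)^T$.

**Algorithm I**

*Step 1:* Start at $(x,y,z):=\gamma_0\rho(e,0,e)$.

*Step 2:* Stop if $g\le\epsilon$.

*Step 3:* Solve (2).

*Step 4:* Choose any step size $\alpha$ with

$$
\phi(\alpha)\le\phi(0)-\delta,\tag{3}
$$

$$
g(\alpha)\ge(1-\alpha)g.\tag{4}
$$

Stop if none exists.

*Step 5:* Take the step and return to Step 2.

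Let $g^1=n\gamma_0^2\rho^2$ and $r^1$ be the initial gap and residual. Throughout the paper we assume, as in [6], that $L\ge\ln n$, $\ln\rho=O(L)$, and $\ln(1/\epsilon)=O(L)$. The parameter $\gamma_0$, and later $\gamma_1$ and $\lambda$, count as constants in $O(\cdot)$.

**THEOREM 1.** *Let $\nu\ge\sqrt n$ and $0<\delta\le\gamma_0^2/(200N^2)$. Then Algorithm I stops after $O(\nu L/\delta)$ iterations. A stop in Step 2 gives an approximate solution, with $g\le\epsilon$ and $\|r\|\le\epsilon\|r^1\|/g^1$. A stop in Step 4 implies that no $\rho$-solution exists.*

The value $\delta=\gamma_0^4/(300N^2)$ used in [6] is admissible, and gives the bound $O(\nu(n+\nu)^2L)$ stated there.

## 3. Proof of the main theorem.

Fix an interior point and a direction. Define

$$
w_i:=\frac{x_iz_i}{\mu},\qquad p_i:=\frac{\Delta x_i}{x_i},\qquad q_i:=\frac{\Delta z_i}{z_i},\qquad \omega:=\min_iw_i,
$$

so that $\sum_iw_i=N$ and $\omega\le N/n$. The argument concerns three numbers:

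$$
R:=\|(p,q)\|,\qquad D:=\frac{\Delta x^T\Delta z}{\mu}=\sum_iw_ip_iq_i,\qquad S:=\sum_i\frac{(1-w_i)^2}{w_i}=N-2n+\sum_i\frac1{w_i}.
$$

The last equation of (2) says that $p_i+q_i=1/w_i-1$. Hence

$$
S=\sum_iw_i(p_i+q_i)^2\ \ge\ \omega R^2+2D,\tag{5}
$$

$$
g(\alpha)/\mu=\sum_iw_i(1+\alpha p_i)(1+\alpha q_i)=(1-\alpha)N+\alpha(n+\alpha D).\tag{6}
$$

The first lemma collects two standard facts from the feasible case. They go back to Kojima, Mizuno, and Yoshise [4]; compare also Lemma 10 of [6]. Only the last equation of (2) is used.

**LEMMA 2.** *Let $\nu\ge0$, $u_i:=nx_iz_i/g$, and $u_{\min}:=\min_iu_i$.*

*(a) If $\alpha>0$ and $\alpha R\le1/2$, then the new point is interior and*

$$
\phi(\alpha)-\phi(0)\le-\alpha S+\alpha^2(D+R^2).
$$

*(b) $\omega S\ge u_{\min}\nu^2/n+(1-u_{\min})^2$.*

*Proof:* (a) All $|\alpha p_i|$ and $|\alpha q_i|$ are at most $1/2$. We use (6), $\ln t\le t-1$ for $t>0$, and $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$:

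$$
\begin{aligned}
\phi(\alpha)-\phi(0)&=N\ln\frac{g(\alpha)}{g}-\sum_i\big(\ln(1+\alpha p_i)+\ln(1+\alpha q_i)\big)\\
&\le(-\alpha\nu+\alpha^2D)-\alpha\sum_i\Big(\frac1{w_i}-1\Big)+\alpha^2R^2=-\alpha S+\alpha^2(D+R^2).
\end{aligned}
$$

(b) Since $u_i=nw_i/N$, expanding the squares gives $S=\nu^2/N+\sum_i(1-u_i)^2/w_i$. Keep only a term with $w_i=\omega$, and multiply by $\omega=u_{\min}N/n$. □

Let $\gamma_1\in(0,1]$ and $K:=N/(\gamma_0\gamma_1)\ge N$. Call an interior point *balanced* if

$$
r=\theta r^1\quad\text{and}\quad g\ge\gamma_1\theta g^1\quad\text{for some }\theta\in[0,1].\tag{7}
$$

The next lemma is the heart of the proof. It applies (1) once at each end of the Newton step.

**LEMMA 3.** *Suppose that a $\rho$-solution exists. At a balanced point, the solution of (2) satisfies*

$$
n+D\ge-2KR\qquad\text{and}\qquad R\le5K/\omega.
$$

*Proof:* Let $(x^*,y^*,z^*)$ be a $\rho$-solution, and put $\ell:=x^Tz^*+z^Tx^*$. The point

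$$
(\bar x,\bar y,\bar z):=\theta\gamma_0\rho(e,0,e)+(1-\theta)(x^*,y^*,z^*)
$$

has the same residual as $(x,y,z)$. With $\beta:=\theta\gamma_0+1-\theta\ge\gamma_0$, we have $\beta x^*\le\bar x\le\beta\rho e$ and $\beta z^*\le\bar z\le\beta\rho e$. For each $i$, one of $\bar x_i,\bar z_i$ equals $\theta\gamma_0\rho$, by complementarity. So (1) and (7) give

$$
\beta\ell\le x^T\bar z+z^T\bar x=g+\bar x^T\bar z\le g+\beta n\theta\gamma_0\rho^2\le g+\frac{\beta g}{\gamma_0\gamma_1}.
$$

Dividing by $\beta$, we obtain $\ell\le2g/(\gamma_0\gamma_1)=2K\mu$.

The endpoint $(x^+,y^+,z^+):=(x,y,z)+(\Delta x,\Delta y,\Delta z)$ has zero residual, as does the $\rho$-solution. It need not be nonnegative, but $x^+\ge-Rx$ and $z^+\ge-Rz$. So (6) with $\alpha=1$ and (1) give

$$
\mu(n+D)=(x^+)^Tz^+=(x^+)^Tz^*+(z^+)^Tx^*\ge-R\ell\ge-2KR\mu.\tag{8}
$$

This is the first claim. Substitute it in (5) and multiply by $\omega$. Since $\omega(S+2n)=\omega N+\sum_i\omega/w_i\le N^2+n\le2K^2$, the result is

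$$
(\omega R)^2\le2K^2+4K(\omega R).
$$

Therefore $\omega R\le(2+\sqrt6)K\le5K$. □

One choice of step size now serves all three algorithms.

**LEMMA 4.** *Under the assumptions of Lemma 3, let $0<\eta\le\min\{n,\omega S\}$. Then $\alpha:=\eta\omega/(50K^2)$ is a step size that satisfies (4), and*

$$
\phi(\alpha)\le\phi(0)-\frac{\eta\,\omega S}{110K^2}.
$$

*Proof:* We have $\alpha\le1/50$, because $\eta\omega\le N\le K^2$. Lemma 3 gives $\alpha R\le\eta/(10K)\le1/10$ and $\alpha R^2\le\eta/(2\omega)\le S/2$. By (5), $\alpha D\le\alpha S/2\le S/100$. Lemma 2(a) now shows that the new point is interior and that $\phi$ falls by at least $0.49\,\alpha S\ge\eta\omega S/(110K^2)$. Finally, Lemma 3 gives

$$
-\alpha D\le\alpha n+2K\alpha R\le n/50+\eta/5\le n,
$$

which implies (4) by (6). □

*Proof of Theorem 1:* Take $\gamma_1=1$. The starting point is balanced with $\theta=1$. Each step multiplies the residual by $1-\alpha$ and, by (4), the gap by at least $1-\alpha$. Hence every iterate is balanced, and (7) gives the bound on $\|r\|$ in Step 2.

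Since $\nu^2\ge n$, Lemma 2(b) yields

$$
\omega S\ge u_{\min}+(1-u_{\min})^2\ge3/4.
$$

If a $\rho$-solution exists, Lemma 4 with $\eta=3/4$ provides a step size that satisfies (4) and reduces $\phi$ by at least

$$
\frac{9}{16\cdot110K^2}\ge\frac1{200K^2}\ge\delta.\tag{9}
$$

In that case the algorithm cannot stop in Step 4.

Initially $\phi=\nu\ln g^1$. Every step lowers $\phi$ by at least $\delta$, and $\phi\ge\nu\ln g>\nu\ln\epsilon$ as long as $g>\epsilon$. So Step 3 is executed at most $1+(\nu/\delta)\max\{0,\ln(g^1/\epsilon)\}=O(\nu L/\delta)$ times. □

## 4. The pure potential-reduction algorithm.

Fix $\gamma_1\in(0,1)$ and set $\sigma:=\gamma_1g^1/\|r^1\|$. (If $r^1=0$, all residuals vanish. We then take $\psi=\phi$, and $\theta=0$ in (7).)

**Algorithm II** is Algorithm I with (3) and (4) replaced by the single requirement $\psi(\alpha)\le\psi(0)-\delta$.

**THEOREM 5.** *Let $\nu\ge\sqrt n$ and $0<\delta\le\gamma_0^2\gamma_1^2/(200N^2)$. Then Algorithm II stops after $O(\nu L/\delta)$ iterations. A stop in Step 2 gives $g\le\epsilon$ and $\|r\|\le\epsilon\|r^1\|/(\gamma_1g^1)$. A stop in Step 4 implies that no $\rho$-solution exists.*

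Theorem 6 of [6] is the case $\delta=\gamma_0^4\gamma_1^2/(300N^2)$.

*Proof:* Every iterate has $r=\theta r^1$ with $\theta\in[0,1]$. Since $\psi$ stays finite, $g>\sigma\|r\|=\gamma_1\theta g^1$. So every iterate is balanced, which gives the bound on $\|r\|$.

As observed in [6], a step satisfying (4) does not increase $\|r\|/g$, and therefore lowers $\psi$ at least as much as $\phi$. If a $\rho$-solution exists, Lemma 4 and (9) thus provide an acceptable step. The iterations are counted as before, using $\psi\ge\nu\ln g$ and the initial bound $\psi\le\nu\ln g^1-\ln(1-\gamma_1)$. □

## 5. The $O(nL)$-iteration variant.

Keep $\gamma_1$ and $\sigma$ as in Section 4, and fix $\lambda\in(0,1)$ and $\delta_1,\delta_2>0$.

**Algorithm III** replaces Steps 3 and 4 of Algorithm II by one of the following.

*Step A* (if $u_{\min}\ge\lambda$): Solve (2). Choose a step size with $\psi(\alpha)\le\psi(0)-\delta_1$, and stop if none exists.

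*Step B* (if $u_{\min}<\lambda$): Solve (2) with $r$ replaced by $0$ and $\mu$ by $g/n$. Choose a step size with $\psi(\alpha)\le\psi(0)-\delta_2$.

**THEOREM 6.** *Let $\nu\ge n$, $0<\delta_1\le0.002\lambda^2\gamma_0^2\gamma_1^2$, and $0<\delta_2\le(1-\lambda)^2/4$. Then Step B can always be carried out, and Algorithm III stops after $O(\nu L/\min\{\delta_1,\delta_2\})$ iterations. A stop in Step 2 gives the bounds of Theorem 5. A stop in Step A implies that no $\rho$-solution exists.*

Theorem 9 of [6] is the case $\delta_1=0.001\lambda^2\gamma_0^4\gamma_1^2$, $\delta_2=(1-\lambda)^2/4$. The bound is then $O(\nu L)$, which is $O(nL)$ for $\nu=n$. For Step B, [6] quotes a theorem of Mizuno and Nagasawa [7]; here Lemma 2 suffices.

*Proof:* Step B leaves $r$ unchanged. So balance and the iteration count follow as in Theorem 5, and it remains to exhibit the steps.

In Step A, Lemma 2(b) gives $\omega S\ge\lambda\nu^2/n\ge\lambda n$. If a $\rho$-solution exists, apply Lemma 4 with $\eta=\lambda n$. Since $\nu\ge N/2$, the step lowers $\phi$, and hence $\psi$, by at least

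$$
\frac{\lambda^2\nu^2}{110K^2}\ge\frac{\lambda^2\gamma_0^2\gamma_1^2}{440}\ge\delta_1.
$$

In Step B, use the notation of Section 3 with $\nu$ replaced by $0$, so that $\mu=g/n$ and $\omega=u_{\min}<\lambda$. Here $D=0$ by (1), so $g$ is constant by (6). As $r$ is also constant, $\psi$ changes by the same amount as the function $\phi$ with $\nu=0$.

Lemma 2(b) gives $\omega S\ge(1-\lambda)^2$. Let $\alpha:=(1-\lambda)^2/(2S)\le1/2$. By (5),

$$
\alpha^2R^2\le\frac{\alpha^2S}{\omega}=\frac{(1-\lambda)^4}{4\omega S}\le\frac{(1-\lambda)^2}{4}.\tag{10}
$$

In particular $\alpha R\le1/2$. By Lemma 2(a), $\psi$ falls by at least $(1-\lambda)^2/2-(1-\lambda)^2/4\ge\delta_2$. □

## 6. Concluding remarks.

**(A) Relation to the earlier proofs.**

Several ingredients are old. Lemma 2 is standard, and relation (1) is used throughout interior-point theory. The auxiliary point $(\bar x,\bar y,\bar z)$ is the one in equation (8) of [6], following [5]. Bounds on $x^Tz^*+z^Tx^*$ in terms of the gap are familiar from the study of limit points and local convergence; see Güler and Ye [1] and Wright [12].

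Our contribution is to use this quantity in (8) and to combine the result with (5). We have not seen the global bound on the direction obtained in this way. It replaces the shifted system, the projection formulas, and the norm estimates (10)–(15) of [6]. It also bounds both parts of the direction at once, and the same inequality (8) yields condition (4).

The route also saves a factor of $\gamma_0$. The argument of [6] loses $1/\gamma_0$ in the $\ell_1$-bound, and loses it again in estimating the distance from the starting point to the solution. Lemma 3 loses it only once. The dependence of the iteration bounds on $n$ is unchanged.

**(B) Monotone linear complementarity problems.**

Let $M$ be positive semidefinite, and consider finding $x,z\ge0$ with $z=Mx+h$ and $x^Tz=0$. Drop $y$, put $r:=z-Mx-h$, and replace the first equation of (2) by $\Delta z-M\Delta x=-r$. A $\rho$-solution is now a solution with $\|(x^*,z^*)\|_\infty\le\rho$.

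Relation (1) becomes $(x-x')^T(z-z')\ge0$. In Lemma 3 this gives

$$
x^T\bar z+z^T\bar x\le g+\bar x^T\bar z,\qquad (x^+)^Tz^+\ge(x^+)^Tz^*+(z^+)^Tx^*,
$$

and both inequalities point in the required direction. Hence Theorems 1 and 5, and the analysis of Step A, hold with the same proofs and constants.

Theorem 6 holds as well when $\nu=n$. In Step B we now have $D\ge0$ and $g(\alpha)=g(1+\alpha^2D/n)$, so $\|r\|/g$ does not increase, while $\nu\ln g$ increases by at most $\alpha^2D$. By Lemma 2(a), (5), and $\omega\le1$, the change in $\psi$ is at most

$$
-\alpha S+\alpha^2(2D+R^2)\le-\alpha S+\alpha^2S/\omega,
$$

and (10) applies as before.
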